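\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\noindent{\bf Proof. }}
\newcommand{\ep}{\hspace*{\fill}$\Box$\medskip}

\begin{document}

\title{A Conditional Kalman Condition for Averaged Controllability\\ of Porous Medium Type Systems of ODEs and SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the system $dy=(-|y|^mAy+Bu)\,dt+Z\,dW$, where $m>0$, the matrices $A$ and $B$ are random and bounded, $A$ is non-negative definite, the noise coefficient $Z$ is prescribed, and the control is deterministic. We prove that the mean of the state can be steered to any value, in any time and for all square integrable data, if and only if a finite rank condition holds. It involves conditional expectations of the Kalman matrix given its normalized Gram matrix. The averaged rank condition of the linear theory turns out to be neither necessary nor sufficient. We also compute the $L^2$-closure of the set reachable from zero without noise. If $A$ is symmetric and uniformly positive definite and $B\ne0$ almost surely, every element of this closure can be approached whatever the noise and the initial state. The proof combines saturation with central polynomials for matrix algebras.

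\vskip5pt\noindent
{\bf MSC (2010):} Primary: 93B05; Secondary: 34H05, 93C15, 60H10, 16R20
\end{abstract}

\section{Introduction}

If the coefficients of a system are known only through their distribution, the same control has to serve for all their values. One may then try to steer the mean of the state (averaged control), or to steer all realizations approximately to their own targets (simultaneous or ensemble control).

The first problem was introduced by Zuazua \cite{Zua}. He proved that the linear system $y'=-A(\omega)y+B(\omega)u$ in $\R^d$ is controllable in average if and only if
\begin{equation}\label{zua}
{\rm rank}\big[E(B)\,\big|\,E(AB)\,\big|\,E(A^2B)\,\big|\dots\big]=d,
\end{equation}
where powers of all orders are needed. The passage to simultaneous control is studied in \cite{LoZ}, and a recent structural theory can be found in \cite{NCG}. Simultaneous control of linear systems is very restrictive. Chen \cite{Chen} showed that a real-analytic linear ensemble is never $L^2$-controllable if its parameter set has interior in $\R^k$, $k\geq2$.

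Much less is known about nonlinear systems with drift. Lie brackets have been used for the Bloch equations \cite{LK}, and in a general setting by Agrachev, Baryshnikov and Sarychev \cite{ABS}. The latter authors treat generic finite ensembles, and driftless continual ensembles whose brackets are assumed to span a dense subspace. They also define controllability of finitely many moments, and postpone the corresponding criteria.

Our starting point is the paper of Djordjevic, Konjik, Mitrovi\'c and Novak \cite{DKMN} on quasilinear systems with a non-negative definite matrix. Their model is the porous medium type system
\begin{equation}\label{pm}
y'=-|y|^mAy+Bu .
\end{equation}
They relate its controllability to the Kalman condition, and suggest that \eqref{zua} should take over this role in the averaged problem. Now, \eqref{pm} is a linear system run with the clock $\int_0^t|y|^m\,ds$, and each realization of $(A,B)$ has its own clock. This leads to the question addressed here: {\em which realizations can a deterministic control tell apart by means of their clocks, and what is the resulting condition for averaged controllability?}

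We give a complete answer for every $m>0$ and every compactly supported law of $(A,B)$ with $A$ non-negative definite. The clocks reveal exactly a normalized Gram matrix $\Gamma$ of the Kalman matrix. Accordingly, the expectations in \eqref{zua}, except for the first one, have to be conditioned on $\Gamma$, the matrix $A$ has to be replaced by $|B|^mA$, and only $d$ powers are needed. We know of no earlier necessary and sufficient rank condition for averaged control of a nonlinear system with an arbitrary law of the coefficients.

We do not freeze the nonlinearity as in \cite{DKMN}, since the drift of \eqref{pm} disappears when it is frozen at zero. We use instead the saturation method of Jurdjevic and Kupka \cite{JK}, in the infinite-dimensional form developed in \cite{AS,Shi,GHM}; see also \cite{BP}. It reduces the problem to finding the smallest closed space of functions of $(A,B)$ which contains the columns of $B$ and is stable under the drift. Computing this space is the main difficulty, because the drift never multiplies by a scalar without also applying $A$. We obtain scalar multipliers by substituting Jacobians of the drift into the central polynomials of Formanek and Razmyslov \cite{For,Raz}. This way of producing scalars is familiar from the theory of rings with polynomial identities.

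The results are formulated in Section 2. In Section 3 we compute the invariant subspace. In Section 4 we construct the controls and prove the theorems. Section 5 contains applications and a comparison with \eqref{zua}.

\section{Notions, notations, and formulation of the results}

Let $(\Omega,\cF,(\cF_t),{\bf P})$ satisfy the usual conditions, and let $W$ be a finite-dimensional $(\cF_t)$-Wiener process. We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The system is
\begin{equation}\label{sys}
dy=\big(-f(y)+Bu(t)\big)\,dt+Z\,dW,\qquad y(0)=y^0,\qquad f(y)=|y|^mAy .
\end{equation}
Throughout the paper we assume:
\begin{itemize}
\item[(i)] $m>0$, and $A\in\R^{d\times d}$, $B\in\R^{d\times n}$ are bounded $\cF_0$-measurable random matrices;
\item[(ii)] almost surely, $\langle Ay,y\rangle\ge0$ for all $y\in\R^d$ (symmetry is not required);
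\item[(iii)] $y^0\in L^2(\Omega,\cF_0;\R^d)$, and $Z$ is progressively measurable with $E\int_0^T|Z|^2dt<\infty$.
\end{itemize}
As in \cite{Zua}, a {\em control} is a deterministic function $u\in L^1(0,T;\R^n)$. The coefficient $Z$ is given. This leaves less freedom than the formulation in \cite{DKMN}, where $u$ may be adapted and $Z$ is one of the unknowns. By Lemma \ref{cont} below, \eqref{sys} has a unique solution, and $y(T)\in L^2(\Omega)$.

\begin{defin}
The system \eqref{sys} is {\em controllable in average} if for all $T>0$, all $y^0,Z$ as in (iii) and all $y^T\in\R^d$ there is a control such that $E(y(T))=y^T$.
\end{defin}

Put
\begin{equation}\label{gram}
\beta=|B|,\qquad K_j=(\beta^mA)^jB,\qquad K=[K_0|K_1|\dots|K_d],\qquad \Gamma=\beta^{-2}K^{\rm T}K,
\end{equation}
with $\Gamma=0$ if $B=0$. The matrix $\Gamma$ does not change when the state space is rotated or dilated, that is, under $(A,B)\mapsto(\lambda^{-m}OAO^{\rm T},\lambda OB)$ with $O$ orthogonal and $\lambda>0$. The {\em conditional Kalman matrix} and its Gramian are
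$$
C=\big[E(B)\,\big|\,E(K_1|\Gamma)\,\big|\dots\big|\,E(K_d|\Gamma)\big],\qquad Q=E(CC^{\rm T}).
$$
Thus $Q$ is invertible if and only if no deterministic $\xi\ne0$ satisfies $\xi^{\rm T}C=0$ almost surely. For deterministic $A$ and $B$ this is the Kalman condition.

\begin{thm}\label{main}
The system \eqref{sys} is controllable in average if and only if $Q$ is invertible, and then the control can be chosen smooth. For $y^0=0$, $Z=0$ and any $T>0$, the set of reachable values of $E(y(T))$ is exactly the range of $Q$.
\end{thm}

This will follow from a description of the reachable states themselves. Let $\cR$ be the closure in $L^2(\Omega;\R^d)$ of the space of all
\begin{equation}\label{defR}
Bc_0+\sum_{j=1}^dK_jc_j(\Gamma),\qquad c_0\in\R^n,\quad c_1,\dots,c_d\ \text{ bounded Borel functions with values in }\R^n .
\end{equation}
Let $\cR_T(y^0,Z)$ be the $L^2$-closure of the set of final states $y(T)$ of \eqref{sys}, and let $y_*$ be the solution with $u=0$.

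\begin{thm}\label{reach}
For every $T>0$ we have $\cR_T(0,0)=\cR$. For all $y^0$ and $Z$ we have $\cR_T(y^0,Z)\supset y_*(T)+\cR$.
\end{thm}

\begin{cor}\label{simul}
Let $A$ be almost surely invertible. Then $\cR_T(0,0)$ contains every square integrable $\R^d$-valued function of $(A,B)$ if and only if, almost surely, $(A,B)$ satisfies the Kalman condition and equals a Borel function of $\Gamma$.
\end{cor}

Under a stronger assumption on $A$, the criterion applies to each choice of the data separately. Moreover, a deterministic control can then remove the effect of the noise and of the initial state.

\begin{thm}\label{sym}
Let $A$ be symmetric and $A\geq\alpha I$ for a constant $\alpha>0$. Fix $T$, $y^0$ and $Z$.
\begin{itemize}
\item[(a)] All values of $E(y(T))$ are reachable if and only if $Q$ is invertible.
\item[(b)] If $B\neq0$ almost surely, then $\cR_T(y^0,Z)\supset\cR$.
\end{itemize}
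\end{thm}

\section{The invariant subspace of the system of ODEs}

Let $\mu$ be the law of $\theta=(A,B)$ and $\Theta$ its support, which is compact. Property (ii) holds at every point of $\Theta$. We identify functions on $\Theta$ with random variables.

The map $v\mapsto f(v)$, $f(v)(\theta)=|v(\theta)|^mAv(\theta)$, is Lipschitz on bounded subsets of $C(\Theta;\R^d)$. Let $V$ be the smallest closed linear subspace of $C(\Theta;\R^d)$ which contains the columns of $B$ and satisfies $f(V)\subset V$. Solving \eqref{pm} in the Banach space $V$, with the a priori bound $|y(t)|\le|y^0|+|B|\int_0^t|u|$ given by (ii), we see that
\begin{equation}\label{stay}
y^0\in V,\quad Z=0\quad\Longrightarrow\quad y(t)\in V\ \text{ for all $t$ and all controls.}
\end{equation}
The aim of this section is the following result.

\begin{thm}\label{struct}
The closure of $V$ in $L^2(\mu;\R^d)$ is $\cR$.
\end{thm}

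Let $U\subset V$ be the uniformly closed linear span of $f(V)$, and let $\cU$ be its closure in $L^2(\mu;\R^d)$. Put
$$
K_-=[K_0|\dots|K_{d-1}],\qquad K_+=[K_1|\dots|K_d]=\beta^mAK_- .
$$
By the Cayley--Hamilton theorem, $H(\theta)={\rm ran}\,K_-$ is the smallest $A$-invariant subspace containing the columns of $B$. We set $R(\theta)=AH(\theta)={\rm ran}\,K_+\subset H(\theta)$.

\begin{lem}\label{values}
\begin{itemize}
\item[(a)] $V\subset\cR$.
\item[(b)] For $\eta\in\R^n$ and $1\le j\le d$ there is a Borel function $\kappa_j\ge0$ such that $\kappa_j(\Gamma)K_j\eta\in U$, and $\kappa_j(\Gamma)>0$ wherever $K_j\eta\neq0$.
\item[(c)] For every $\theta$, we have $\{v(\theta):v\in V\}=H(\theta)$ and $\{w(\theta):w\in U\}=R(\theta)$.
\end{itemize}
\end{lem}

\pr
(a) Let $J=(K_-^{\rm T}K_-)^\dagger K_-^{\rm T}K$, where $\dagger$ is the Moore--Penrose inverse. Then $J$ is a Borel function of $\Gamma$, and $K=K_-J$. Hence
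\begin{equation}\label{coord}
f(Kx)=\langle\Gamma x,x\rangle^{m/2}K_+J(\Gamma)x,\qquad x\in\R^{n(d+1)}.
\end{equation}
Consider the continuous functions on $\Theta$ of the form \eqref{defR} with Borel, possibly unbounded, $c_1,\dots,c_d$. They form a linear space which contains the columns of $B$ and is stable under $f$ by \eqref{coord}. Its uniform closure therefore contains $V$. Each of these functions belongs to $\cR$: replace all $c_j$, $j\geq1$, by zero where $\max_{j\geq1}|c_j|>k$, and use dominated convergence as $k\to\infty$.

(b) Put $v_0=B\eta$ and $v_{j+1}=f(v_j)$. By induction $v_j=\kappa_jK_j\eta$, where $\kappa_0=1$ and $\kappa_{j+1}=\kappa_j^{1+m}(|K_j\eta|/\beta)^m$, the quotient being zero if $B=0$. These are functions of $\Gamma$. If $K_j\eta\ne0$, then $K_i\eta\neq0$ for all $i<j$, so $\kappa_j>0$.

(c) The functions with $v(\theta)\in H(\theta)$ form a closed subspace which contains the columns of $B$ and is stable under $f$. This gives one inclusion in both statements, and (b) gives the other.
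\ep

The next lemma shows that the control distinguishes any two values of $\Gamma$, unless the drift is trivial.

\begin{lem}\label{sep}
If $\Gamma(\theta_0)\ne\Gamma(\theta_1)$ and $R(\theta_1)\neq\{0\}$, then some $v\in V$ satisfies $v(\theta_0)=0$ and $v(\theta_1)\neq0$.
\end{lem}

\pr
Suppose not, and write $\theta_i=(A_i,B_i)$. By Lemma \ref{values}(c), there is a linear surjection $S:H(\theta_0)\to H(\theta_1)$ with $v(\theta_1)=Sv(\theta_0)$ for all $v\in V$. Applying this to the columns of $B$ and to $f(v)$, we get
\begin{equation}\label{conj}
SB_0=B_1,\qquad |y|^mSA_0y=|Sy|^mA_1Sy,\quad y\in H(\theta_0).
\end{equation}
Since $R(\theta_1)\ne\{0\}$, there is a linear form $\ell$ such that $\ell_1=\ell\circ A_1S\neq0$. With $\ell_0=\ell\circ SA_0$, we have $|y|^m\ell_0(y)=|Sy|^m\ell_1(y)$. Thus $\ell_0$ vanishes on $\ker\ell_1$, and so $\ell_0=c\ell_1$. It follows that $|Sy|^m=c|y|^m$ outside a hyperplane, hence on all of $H(\theta_0)$.

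As $m>0$ and $S\neq0$, the map $S$ is $\lambda$ times an isometry, where $\lambda^m=c>0$. Now \eqref{conj} gives $|B_1|=\lambda|B_0|$ and $S|B_0|^mA_0=|B_1|^mA_1S$ on $H(\theta_0)$. Therefore $SK(\theta_0)=K(\theta_1)$ and $\Gamma(\theta_0)=\Gamma(\theta_1)$, a contradiction.
\ep

For $v\in V$, let $L_v(\theta)$ be the Jacobian of $f$ at $v(\theta)$:
$$
L_v=|v|^mA\Big(I+m\frac{vv^{\rm T}}{|v|^2}\Big),\qquad L_v=0\ \text{ where }v=0 .
$$
It is continuous on $\Theta$, and $L_v(\theta)$ maps $H(\theta)$ into $R(\theta)$. For $w\in V$, the function $L_vw$ is the uniform limit of $\eps^{-1}(f(v+\eps w)-f(v))$, so it belongs to $U$. Let $\mathcal A$ be the real algebra of matrix functions generated by all $L_v$, with no unit adjoined. Then
\begin{equation}\label{inv}
\Lambda\,\cU\subset\cU\qquad\text{for all }\Lambda\in\mathcal A .
\end{equation}

\begin{lem}\label{full}
Let $R(\theta)\ne\{0\}$.
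\begin{itemize}
\item[(a)] Every endomorphism of $R(\theta)$ is the restriction of $\Lambda(\theta)$ for some $\Lambda\in\mathcal A$.
\item[(b)] If $v\in V$ and $v(\theta)\neq0$, then $L_v(\theta)$ is invertible on $R(\theta)$.
\end{itemize}
\end{lem}

\pr
(a) Consider the algebra of restrictions of $\Lambda(\theta)$ to $H=H(\theta)$. It contains $A(I+m\,aa^{\rm T})$ for every unit vector $a\in H$. Summing over an orthonormal basis of $H$, we see that it contains $A$. Hence it contains $Aaa^{\rm T}$ for every $a\in H$, and also the products
$$
(Aaa^{\rm T})(Abb^{\rm T})=\langle a,Ab\rangle\,Aab^{\rm T},\qquad a,b\in H .
$$
Since $\{0\}\neq AH\subset H$, the pairs with $\langle a,Ab\rangle\neq0$ are dense in $H\times H$. The algebra is finite-dimensional, so it contains $Aab^{\rm T}$ for all $a,b\in H$. The restrictions of these operators span all endomorphisms of $R(\theta)$.

(b) If $Az=0$, then $\langle(A+A^{\rm T})z,z\rangle=0$, and (ii) gives $A^{\rm T}z=0$. Thus $\ker A\perp R(\theta)$. We have $L_v(\theta)=AP$ with $P$ symmetric and positive definite. If $w\in R(\theta)$ and $APw=0$, then $\langle Pw,w\rangle=0$, so $w=0$.
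\ep

We shall use the following theorem of Formanek \cite{For} and Razmyslov \cite{Raz}.

\medskip\noindent
{\em For every $r\ge1$ there is a real polynomial $p_r$ in non-commuting variables, without constant term, whose values on real $r\times r$ matrices are all scalar matrices and are not all zero.}

\medskip\noindent
For instance, $p_1(x)=x$ and $p_2(x_1,x_2)=(x_1x_2-x_2x_1)^2$. Note that $p_r$ vanishes on matrices of size less than $r$. Indeed, if they are padded with zero rows and columns, the value of $p_r$ is a scalar matrix with a zero row.

\begin{lem}\label{module}
For every bounded real Borel function $g$, we have $g(\Gamma)\,\cU\subset\cU$.
\end{lem}

\pr
Let $\mathcal M$ be the set of bounded real Borel functions $h$ on $\Theta$ with $h\,\cU\subset\cU$. It is an algebra which contains the constants and is closed under bounded pointwise limits. By the monotone class theorem, it consists of the bounded functions measurable with respect to the $\sigma$-algebra $\Sigma=\{G:1_G\in\mathcal M\}$. We have to show that $\Gamma$ is $\Sigma$-measurable. Define the Borel sets
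$$
X_r=\{\theta:\dim R(\theta)=r\},\qquad Y_r=X_0\cup\dots\cup X_r .
$$
Elements of $\cU$ take values in $R(\theta)$ almost everywhere. In particular, all Borel subsets of $X_0$ belong to $\Sigma$.

{\em Step 1: scalar multipliers.} Let $r\geq1$ and suppose that $Y_r\in\Sigma$, as is the case for $r=d$. Take $\Lambda_1,\dots,\Lambda_k\in\mathcal A$ and put $\Lambda=p_r(\Lambda_1,\dots,\Lambda_k)\in\mathcal A$. For $\theta\in X_r$, the matrix $\Lambda(\theta)$ acts on $R(\theta)$ as a scalar $h(\theta)$. For $\theta\in Y_{r-1}$, it vanishes on $R(\theta)$. Set $h=0$ outside $X_r$.

The function $h$ is bounded. It is continuous on $X_r$, because locally $h=\langle\Lambda w,w\rangle/|w|^2$ with a non-vanishing $w\in U$. For $w\in\cU$ we have $hw=\Lambda(1_{Y_r}w)$, which lies in $\cU$ by \eqref{inv}. Thus $h\in\mathcal M$.

By Lemma \ref{full}(a), at each point of $X_r$ one of these functions is non-zero. So $X_r$ is covered by relatively open sets $\{h\neq0\}\in\Sigma$, and hence by countably many of them. This gives $X_r\in\Sigma$ and $Y_{r-1}\in\Sigma$. By downward induction, the construction works for every $r\geq1$.

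{\em Step 2: separation of points.} Let $\theta_0,\theta_1\in X_r$, $r\geq1$, and $\Gamma(\theta_0)\neq\Gamma(\theta_1)$. Take $v$ from Lemma \ref{sep}, and apply Step 1 with $\Lambda_i=L_v\Lambda_i'$, $\Lambda'_i\in\mathcal A$. All $\Lambda_i$ vanish at $\theta_0$. By Lemma \ref{full}, their restrictions to $R(\theta_1)$ can be prescribed arbitrarily. After normalization, we obtain $h\in\mathcal M$ which is continuous on $X_r$, vanishes outside $X_r$, and satisfies
\begin{equation}\label{hsep}
h(\theta_0)=0,\qquad h(\theta_1)=1 .
\end{equation}

{\em Step 3: separation of sets.} Let $D$ be a Borel set of matrices, $r\geq1$, and $G=X_r\cap\{\Gamma\in D\}$. Given $\eps>0$, choose compact sets $C_1\subset G$ and $C_0\subset X_r\setminus G$ with $\mu(X_r\setminus(C_0\cup C_1))<\eps$.

Fix $\theta_1\in C_1$. By \eqref{hsep} and compactness, there are finitely many $h_i$ such that $h_i(\theta_1)=1$ and the sets $\{h_i<1/2\}$ cover $C_0$. Then $X_r\cap\bigcap_i\{h_i>1/2\}$ belongs to $\Sigma$, misses $C_0$, and is a neighborhood of $\theta_1$ in $X_r$. Finitely many such sets cover $C_1$. Their union is an element of $\Sigma$ which differs from $G$ by a set of measure less than $\eps$. Since $\cU$ is closed, $1_G\,\cU\subset\cU$. Taking the union over $r$, we get $\{\Gamma\in D\}\in\Sigma$.
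\ep

\noindent{\bf Proof of Theorem \ref{struct}.}
One inclusion is Lemma \ref{values}(a). For the other, let $g$ be a bounded real Borel function, $\eta\in\R^n$ and $1\le j\le d$. Multiply $\kappa_j(\Gamma)K_j\eta\in U$ by the bounded function $g\kappa_j^{-1}1_{\{\kappa_j>1/k\}}$ of $\Gamma$. The product lies in $\cU$ by Lemma \ref{module}, and tends boundedly to $g(\Gamma)K_j\eta$ as $k\to\infty$. Together with the columns of $B$, these limits span the space \eqref{defR}.
\ep

\section{The stochastic averaged control problem}

We now show that the state can be moved by any element of $V$ in a very short time. The scheme is that of \cite{JK,GHM}. Some care is needed because the noise and the initial state are unbounded, while the controls become large.

Extend $Z$ by zero for $t>T$, and put $M(t)=\int_0^tZ\,dW$ and $h_c(y)=(|y|-c)_+$. Let
$$
\mathcal X=\{(t,x):t\geq0,\ x\in L^2(\Omega,\cF_t;\R^d)\},
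$$
with the metric of $\R\times L^2$. For $(t,x)\in\mathcal X$, $\tau\geq0$ and $\tilde u\in L^1(0,1;\R^n)$, consider
\begin{equation}\label{resc}
z(s)=x+B\int_0^s\tilde u\,dr+M(t+\tau s)-M(t)-\tau\int_0^sf(z)\,dr,\qquad 0\le s\le1,
\end{equation}
and put $S_{\tau,\tilde u}(t,x)=(t+\tau,z(1))$. For $\tau>0$, this is the solution operator of \eqref{sys} on $[t,t+\tau]$ with the control $u(t+\tau s)=\tilde u(s)/\tau$. For $\tau=0$, it is the translation by $B\int_0^1\tilde u$.

\begin{lem}\label{cont}
Equation \eqref{resc} has a unique solution, and $S_{\tau,\tilde u}(t,x)\in\mathcal X$ depends continuously on $(\tau,\tilde u,t,x)$. With $\kappa=\|B\|_\infty\|\tilde u\|_{L^1}$ and $z^*=\sup_s|z(s)|$, we have for all $c>0$
\begin{equation}\label{tail}
E\,h_{c+\kappa}(z(1))^2\le E\,h_c(x)^2+E\Big(1_{\{z^*>c\}}\int_t^{t+\tau}|Z|^2dr\Big).
\end{equation}
\end{lem}

\pr
The case $\tau=0$ of \eqref{tail} is clear. For $\tau>0$, equation \eqref{resc} can be solved pathwise up to an explosion time, since $f$ is locally Lipschitz. Let $\chi\in C^2(\R)$ vanish on $(-\infty,0]$ and satisfy $0\le\chi''\le2$. Apply the It\^o formula to
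$$
\chi\Big(|z(s)|-c-\|B\|_\infty\int_0^s|\tilde u|\,dr\Big),
$$
stopped when $|z|\geq N$. The gradient of this function in $z$ is a non-negative multiple of $z$. By (ii), the first order drift terms therefore have a non-positive sum. The Hessian is at most $2I$, and it vanishes for $|z|\le c$. Taking expectations and letting $\chi$ increase to $r_+^2$, we obtain \eqref{tail} for the stopped process. Letting $c\to0$ in that inequality, we get
\begin{equation}\label{max}
{\bf P}(z^*\geq N)\le (N-\kappa)^{-2}\Big(E|x|^2+E\int_0^T|Z|^2dr\Big),\qquad N>\kappa .
\end{equation}
So there is no explosion, and \eqref{tail} follows from Fatou's lemma.

Let $(\tau_k,\tilde u_k,t_k,x_k)$ converge. Along a subsequence, $x_k$ converges almost surely. Then $z_k(1)\to z(1)$ almost surely, by continuous dependence for the integral equation \eqref{resc}. By \eqref{tail} and \eqref{max}, $\sup_kE\,h_c(z_k(1))^2\to0$ as $c\to\infty$. Thus the variables $|z_k(1)|^2$ are uniformly integrable, and the convergence holds in $L^2$.
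\ep

\begin{lem}\label{scal}
Let $\lambda_k\to\infty$, $\tau_k=\lambda_k^{-1-m}$, $(t_k,x_k)\to(t,x)$ in $\mathcal X$, and $v_k\to v$ in $L^\infty(\Omega,\cF_0;\R^d)$. Let $y_k$ solve the equation in \eqref{sys} with $u=0$ and $y_k(t_k)=x_k+\lambda_kv_k$. Then
$$
y_k(t_k+\tau_k)-\lambda_kv_k\to x-f(v)\quad\text{in }L^2(\Omega).
$$
\end{lem}

\pr
By homogeneity of $f$, the process $z_k(s)=y_k(t_k+\tau_ks)-\lambda_kv_k$ satisfies
\begin{equation}\label{zk}
z_k(s)=x_k+M(t_k+\tau_ks)-M(t_k)-\int_0^sf\big(v_k+z_k(r)/\lambda_k\big)\,dr .
\end{equation}
By Doob's inequality,
$$
w_k:=|x_k|+\sup_{0\le s\le1}|M(t_k+\tau_ks)-M(t_k)|\to|x|\quad\text{in }L^2 .
$$
Put $D_k=\{w_k\le\lambda_k/2\}$, $c_0=\sup_k\|v_k\|_\infty$ and $c_1=\|A\|_\infty(c_0+1)^{1+m}$.

As long as $|z_k|\le\lambda_k$, the integral in \eqref{zk} is bounded by $c_1$. Hence, once $\lambda_k>2c_1$, we have $\sup_s|z_k(s)|\le w_k+c_1$ on $D_k$. It follows from \eqref{zk} that $1_{D_k}z_k(1)\to x-f(v)$ in probability. The same bound upgrades this to convergence in $L^2$.

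On the complement of $D_k$ we use
$$
|z_k(1)|\le h_{(c_0+1)\lambda_k}\big(y_k(t_k+\tau_k)\big)+(2c_0+1)\lambda_k .
$$
By \eqref{tail}, the second moment of the first term is at most $E\,h_{\lambda_k}(x_k)^2+E\int_{t_k}^{t_k+\tau_k}|Z|^2dr$, which tends to zero. Also $\lambda_k^2{\bf P}(D_k^c)\le4E(w_k^21_{D_k^c})\to0$. Thus $1_{D_k^c}z_k(1)\to0$ in $L^2$.
\ep

\begin{prop}\label{sat}
Let $v_1,\dots,v_N\in V$ and $\varrho,\eps>0$. There are smooth controls $u_\xi$, $\xi\in\R^N$, $|\xi|\le\varrho$, depending continuously on $\xi$ in $L^1(0,T)$, such that the corresponding solutions of \eqref{sys} satisfy
$$
\Big\|y_\xi(T)-y_*(T)-\sum_{i=1}^N\xi_iv_i\Big\|_2<\eps .
$$
\end{prop}

\pr
Let $\mathcal S$ be the set of maps of $\R^N\times\mathcal X$ into itself of the form
$$
(\xi,t,x)\mapsto\big(\xi,S_{\tau,\tilde u_\xi}(t,x)\big),
$$
where $\tau>0$ and $\xi\mapsto\tilde u_\xi$ is continuous. These maps are continuous, and they form a semigroup because controls can be concatenated. Let $\overline{\mathcal S}$ be its closure among continuous maps, for uniform convergence on compact sets. Composition is separately continuous in this topology, so $\overline{\mathcal S}$ is also a semigroup.

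Call $v\in C(\Theta;\R^d)$ {\em attainable} if, for every continuous $\varphi:\R^N\to\R$, the map
$$
\mathcal T_{\varphi v}:(\xi,t,x)\mapsto(\xi,t,x+\varphi(\xi)v)
$$
belongs to $\overline{\mathcal S}$. The attainable functions form a closed linear subspace. It contains each $B\eta$: take $\tilde u_\xi=\varphi(\xi)\eta$ and let $\tau\to0$ in Lemma \ref{cont}.

Let $v$ be attainable, and let $\Psi_\lambda\in\mathcal S$ correspond to $\tau=\lambda^{-1-m}$ and $\tilde u_\xi=0$. By Lemma \ref{scal},
$$
\mathcal T_{-\lambda\varphi v}\circ\Psi_\lambda\circ\mathcal T_{\lambda\varphi v}\longrightarrow\mathcal T_{-|\varphi|^m\varphi f(v)},\qquad\lambda\to\infty,
$$
along every convergent sequence of arguments, hence uniformly on compact sets. Since $a\mapsto-|a|^ma$ is a homeomorphism of $\R$, the function $f(v)$ is attainable. Consequently all elements of $V$ are attainable, and the translation by $\sum_i\xi_iv_i$ belongs to $\overline{\mathcal S}$.

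Choose an element of $\mathcal S$ which is within $\delta<T$ of this translation on the compact set
$$
\{|\xi|\le\varrho\}\times\{(t,y_*(t)):0\le t\le T\}.
$$
Its duration $\tau$ is at most $\delta$. Use the control zero on $[0,T-\tau]$, and the control defining this element on $[T-\tau,T]$. The error is at most $\delta+\|y_*(T)-y_*(T-\tau)\|_2$, which is less than $\eps$ for small $\delta$. Finally, these controls form a compact subset of $L^1(0,T)$. By Lemma \ref{cont}, they can be mollified without destroying the strict inequality.
\ep

\noindent{\bf Proof of Theorem \ref{reach}.}
Proposition \ref{sat} and Theorem \ref{struct} give $\cR_T(y^0,Z)\supset y_*(T)+\cR$. If $y^0=0$ and $Z=0$, then $y_*=0$, and the opposite inclusion follows from \eqref{stay}.
\ep

\noindent{\bf Proof of Theorem \ref{main}.}
A vector $\xi\in\R^d$ is orthogonal to the means of all the variables \eqref{defR} if and only if $\xi^{\rm T}E(B)=0$ and $\xi^{\rm T}E(K_j|\Gamma)=0$ almost surely for $1\le j\le d$. This says that $Q\xi=0$. Since subspaces of $\R^d$ are closed, Theorem \ref{struct} gives
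$$
\{E(v):v\in V\}={\rm ran}\,Q .
$$
By \eqref{stay}, for $y^0=0$ and $Z=0$ every reachable mean lies in ${\rm ran}\,Q$. This proves necessity.

It remains to reach a given $y^T\in{\rm ran}\,Q$ in two cases: when $Q$ is invertible, and when $y^0=0$, $Z=0$. In both cases, $E(y(T))\in{\rm ran}\,Q$ for every control. Choose $v_1,\dots,v_N\in V$ whose means form an orthonormal basis of ${\rm ran}\,Q$, and use it to identify this space with $\R^N$. Put $\zeta=y^T-E(y_*(T))$, and apply Proposition \ref{sat} with $\eps=1$ and $\varrho=|\zeta|+1$. The map $\Phi(\xi)=E(y_\xi(T)-y_*(T))$ is continuous, and $|\Phi(\xi)-\xi|\le1$. So $\xi\mapsto\zeta+\xi-\Phi(\xi)$ maps the ball $|\xi|\le\varrho$ into itself. By Brouwer's theorem it has a fixed point, and there $E(y_\xi(T))=y^T$.
\ep

\noindent{\bf Proof of Corollary \ref{simul}.}
Suppose that both conditions hold. Then $K_+$ has rank $d$. A bounded function $\phi$ of $(A,B)$ equals $K_+c$, where $c=K_+^\dagger\phi$ is a function of $\Gamma$. Truncating $c$, we get $\phi\in\cR$.

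Conversely, suppose that $\cR$ contains all square integrable functions of $(A,B)$. Elements of $\cR$ take values in $H(\theta)$, so the Kalman condition holds almost surely. For $w,w'\in\cR$, the variable $\beta^{-2}\langle w,w'\rangle$ is almost surely a function of $\Gamma$, since this is true for the elements \eqref{defR}. Taking $w=w'$ constant, we see that $\beta$ is a function of $\Gamma$. Taking $w$ constant and $w'$ arbitrary, we see that so are all entries of $A$ and $B$.
\ep

\noindent{\bf Proof of Theorem \ref{sym}.}
Let $\bar y$ be the solution with the same control as $y$, but with zero initial state and no noise. Put
$$
q=\langle A^{-1}(y-\bar y),y-\bar y\rangle,\qquad s(t)=\int_0^t|\bar y|^mdr .
$$
The clock $s$ is bounded and $\cF_0$-measurable. We have
$$
2\langle y-\bar y,|y|^my-|\bar y|^m\bar y\rangle=(|y|^m+|\bar y|^m)|y-\bar y|^2+(|y|^m-|\bar y|^m)(|y|^2-|\bar y|^2)\geq\alpha s'q .
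$$
The It\^o formula for $e^{-\alpha(s(T)-s(t))}q(t)$, with localization and Fatou's lemma, yields
\begin{equation}\label{contr}
E|y(T)-\bar y(T)|^2\le\frac{\|A\|_\infty}{\alpha}\,E\Big(e^{-\alpha s(T)}|y^0|^2+\int_0^Te^{-\alpha(s(T)-s(t))}|Z|^2dt\Big).
\end{equation}

(a) The right-hand side is bounded independently of the control, and $E(\bar y(T))\in{\rm ran}\,Q$. So the reachable means stay within a bounded distance of ${\rm ran}\,Q$. This proves necessity, and sufficiency is contained in Theorem \ref{main}.

(b) By Theorem \ref{struct}, it is enough to approach a given $w\in V$. By Fubini's theorem, there is $\eta\in\R^n$ with $B\eta\neq0$ almost surely. Let $t_0=T-2\tau$, with $\tau>0$ small. Take $u=0$ on $[0,t_0]$ and $u=\lambda\eta$ on $[t_0,t_0+\tau]$, and put $\sigma_\lambda=s(t_0+\tau)$. On the second interval,
$$
\bar y(t)=\lambda\int_{t_0}^te^{-(s(t)-s(r))A}B\eta\,dr .
$$
Multiplying by $B\eta$ and using the symmetry of $A$, we get $|\bar y(t)|\geq\lambda(t-t_0)e^{-|A|\sigma_\lambda}|B\eta|$. Hence
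$$
\sigma_\lambda e^{m|A|\sigma_\lambda}\geq\frac{\lambda^m|B\eta|^m\tau^{m+1}}{m+1},
$$
and $\sigma_\lambda\to\infty$ almost surely as $\lambda\to\infty$.

Whatever control is used on $[T-\tau,T]$, the expectation on the right of \eqref{contr} is at most
$$
E\Big(e^{-\alpha\sigma_\lambda}\Big(|y^0|^2+\int_0^T|Z|^2dt\Big)\Big)+E\int_{T-2\tau}^T|Z|^2dt .
$$
This is as small as we wish if we choose first $\tau$ and then $\lambda$. Finally, $\bar y(T-\tau)\in V$, and its free evolution stays in $V$ by \eqref{stay}. Proposition \ref{sat}, applied without noise on $[T-\tau,T]$, gives a control which brings $\bar y(T)$ arbitrarily close to $w$.
\ep

\section{Applications to population models}

In the following examples, death and migration rates are random and increase with crowding. No sign constraints are imposed on the states or on the controls. The first two examples show that \eqref{zua} is neither necessary nor sufficient.

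\begin{ex}\rm
Two species receive the same input:
$$
dy_i=(-\lambda_i|y|^my_i+u)\,dt+Z_i\,dW,\qquad i=1,2,
$$
where $\lambda_1,\lambda_2\geq0$ are bounded random variables. For $m=0$, condition \eqref{zua} says that $\lambda_1$ and $\lambda_2$ have different laws.

Let $m>0$. The entries of $\Gamma$ are constant multiples of $\lambda_1^k+\lambda_2^k$, $0\le k\le4$, so knowing $\Gamma$ amounts to knowing the unordered pair $\{\lambda_1,\lambda_2\}$. A vector orthogonal to $E(B)$ is a multiple of $(1,-1)$, and $\lambda_1^2-\lambda_2^2=(\lambda_1+\lambda_2)(\lambda_1-\lambda_2)$. Hence $Q$ is singular exactly when $E(\lambda_1-\lambda_2|\Gamma)=0$, that is, when both orderings of the pair are conditionally equally likely. Thus {\em the system is controllable in average if and only if $(\lambda_1,\lambda_2)$ and $(\lambda_2,\lambda_1)$ have different laws.}

For the uniform law on $\{(1,2),(2,3),(3,1)\}$, condition \eqref{zua} fails, but the system is controllable in average for every $m>0$.
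\end{ex}

\begin{ex}\rm
Let $d=n=1$. Let $(A,B)=(1,1)$ with probability $1/3$, and $(A,B)=(2^m,-1/2)$ with probability $2/3$. Then $E(AB)=(1-2^m)/3\neq0$, so \eqref{zua} holds. However, $E(B)=0$, $K_1=B$, and $\Gamma$ is constant, so $Q=0$. Indeed, the solution of \eqref{pm} starting from zero is $y=Bz$, where $z'=-|z|^mz+u$ is deterministic. By Theorem \ref{sym}(a), no choice of initial state or noise makes all means reachable.
\end{ex}

\begin{ex}\rm
Consider a chain of $d$ patches, controlled only in the first one. Thus $B=(1,0,\dots,0)^{\rm T}$, and $A\geq\alpha I$ is symmetric and tridiagonal, with negative entries next to the diagonal. Its $2d-1$ free entries may have any compactly supported joint law compatible with these constraints.

The matrix $K_-$ is upper triangular, with non-zero diagonal entries of alternating signs. So the Kalman condition holds, and $K_-$ is recovered from $K_-^{\rm T}K_-$ by the Cholesky factorization. Then $K_+$ is recovered from $K_-^{\rm T}K_+$, and $A=K_+K_-^{-1}$ is a Borel function of $\Gamma$.

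By Corollary \ref{simul} and Theorem \ref{sym}(b), for every square integrable function $\phi(A)$, all $T,\eps>0$, and all $y^0,Z$, there is a deterministic scalar control such that
$$
E|y(T)-\phi(A)|^2<\eps .
$$
For $m=0$, $d\geq2$ and entries uniformly distributed in a box, this is false even without noise, by \cite[Theorem 1.1]{Chen}.
\end{ex}

\begin{rem}\rm
The sufficiency part of Theorem \ref{main} depends only on the behavior of the drift at infinity. Replace $f$ in \eqref{sys} by an $\cF_0$-measurable field $\tilde f(\omega,y)$, locally Lipschitz in $y$, such that
$$
\langle\tilde f(y),y\rangle\geq0,\qquad|\tilde f(y)-|y|^mAy|\le\delta(|y|),
$$
where $\delta$ is finite, non-decreasing and $\delta(r)=o(r^{m+1})$ as $r\to\infty$. Lemma \ref{cont} is unchanged. In \eqref{zk} there is an additional term, which is at most $\lambda_k^{-1-m}\delta((c_0+1)\lambda_k)\to0$ as long as $|z_k|\le\lambda_k$. Hence Lemma \ref{scal} and Proposition \ref{sat} remain valid, and invertibility of $Q$ still implies controllability in average. In both settings our construction uses controls of large amplitude, and it gives no estimate of their cost.
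\end{rem}

\end{document}
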